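# One Controller for All Symmetric Convex Wear Laws: Asymptotically Sharp Chattering Bounds for Constrained Euler–Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manipulator that handles payloads must stay accurate under abrupt loads without wearing out its drives. We compare a causal controller of accuracy $\varepsilon$ with every torque of accuracy $r<\varepsilon$, including torques computed from the future load. Accuracy refers to the sliding variable weighted by the inertia. The plant is a fully actuated Euler–Lagrange system that starts on its reference, and the load is any measurable signal that leaves a margin to the actuator limits. For known inertia and sufficiently small $\varepsilon$, $r/\varepsilon$, noise and sampling period, we construct a continuous saturated controller. After removal of a ripple of order $a$, its torque at each joint causes no more wear than any comparison torque multiplied by an explicit factor $K$. This holds simultaneously for all convex, even, rate-independent costs that do not increase when samples are deleted. Examples are total variation, peak torque and fatigue damage under convex laws. Let $\varepsilon\to0$ with $a=\varepsilon^\gamma$, $0<\gamma<1$, with $\mu=2r\log(1/a)/\varepsilon$ fixed, and with noise and sampling period $o(r)$. Then $K\to2(e^\mu-1)/\mu-1$, and no deterministic causal controller achieves a smaller factor on any plant. For unknown inertia, a randomized calibration attains the same factor with probability at least $1-\varepsilon$, outside polylogarithmically many sampling intervals.

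**Keywords:** Euler–Lagrange systems, chattering, actuator saturation, fatigue, competitive analysis

## 1 INTRODUCTION

Lifting and releasing a payload loads a manipulator discontinuously. A relay can keep the tracking error small under such loads, but it wears out the drives. The super-twisting algorithm (STA) [2] and its generalized and adaptive versions [3,4] were developed largely to avoid this chattering. Kashyap and Keshavan [1] propose a saturated multivariable STA for Euler–Lagrange (EL) systems that assumes nothing about the derivative of the load. Their analysis concerns accuracy. They assess chattering experimentally, through the total variation of each joint torque.

Two questions remain. How much chattering does a given load force on a causal controller? And must the controller be redesigned when wear is measured differently? Total variation weights torque swings in proportion to their size, fatigue laws emphasize large swings, and an overload criterion sees only the largest torque.

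**Table 1.** Qualitative comparison with earlier work.

| Approach | Causal | Statement about the input |
|---|---|---|
| STA designs [2–4] | Yes | Continuity |
| Derivative-free saturated STA [1] | Yes | Boundedness; total variation measured |
| Low-chattering discretizations [6–8] | Yes | Chattering due to discretization is reduced or removed |
| Taut string [9,10] | No | Optimal in hindsight for many costs at once |
| Speed scaling, peak shaving [11,12] | Yes | Competitive for peak rate or energy |
| This paper | Yes | Competitive for all costs in Definition 1 at once |

Levant [5] gives a formal classification of chattering, and [6] studies the variation of discretized sliding-mode inputs. Comparison with a handicapped clairvoyant is standard in online computation [13], and competitive control has been developed for quadratic costs [14]. Simultaneous optimality for a whole class of costs is known for the taut string, which requires the future load. We know of no published causal counterpart for wear, even for one joint.

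Three ingredients are borrowed. Acting at a fixed multiple of the largest demand observed over a window comes from [11,12], and hyperbolic worst-case demands appear in [11]. Rounding to a randomly shifted geometric grid is a standard device [15]. The contributions are as follows.

1. *One controller for all wear functionals.* Up to a ripple and saturation, the torque is a fixed combination of two signals, each of which causes no more wear than any accurate torque. This gives a joint-by-joint bound for every cost in Definition 1 (Theorem 3.2). The law uses the inertia, but not the Coriolis, gravity or friction terms.

2. *The exact price of causality.* In the limit stated above, the factor $2(e^\mu-1)/\mu-1$ cannot be lowered by any deterministic controller, even one that knows the model and measures the load (Theorem 3.1). A logarithmic loss of accuracy is therefore unavoidable.

3. *Unknown inertia.* Finitely many short randomized calibrations give the same factor with high probability, for loads and noise that do not depend on the random choices (Theorem 3.3).

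Section 2 formulates the problem, Section 3 contains the design and the proofs, Section 4 discusses the results, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations, Definitions and Lemmas

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. For $\lambda>0$, put

$$\kappa(\lambda)=\frac{e^\lambda-1}{\lambda}=\int_0^1e^{\lambda t}\,dt,\qquad K^*(\lambda)=2\kappa(\lambda)-1. \tag{1}$$

Both functions are convex, increasing and greater than one. Every finite real sequence $\phi=(\phi_1,\dots,\phi_m)$ is understood to be preceded by the fixed entry $\phi_0=0$. The word "between" includes the endpoints.

*Definition 1:* A *wear functional* is a nonnegative function $J$ of finite real sequences such that:

- (W1) $J$ is convex and even on each $\mathbb R^m$.
- (W2) $J$ does not increase when an entry is deleted, or when a number between two neighboring entries is inserted between them.

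For a signal $\phi$, set $J_T(\phi)=\sup J(\phi(\tau_1),\dots,\phi(\tau_m))$, taken over $0\le\tau_1<\dots<\tau_m\le T$.

The main examples are the following. Here $\psi$ is convex and nondecreasing, with $\psi(0)=0$.

- The peak $\max_l|\phi_l|$.
- The $\psi$-variation $\max\sum_k\psi(|\phi_{l_k}-\phi_{l_{k-1}}|)$, taken over $0\le l_0<l_1<\cdots$. It includes the total variation $\mathrm{TV}$, all power variations of exponent at least one, and the truncated variation $\mathrm{TV}^\theta$ of [16], for which $\psi(x)=(x-\theta)_+$.
- The fatigue damage $\int\mathrm{TV}^\theta(\phi)\,\pi(d\theta)$, where $\psi(x)=\int(x-\theta)_+\pi(d\theta)$. Up to the convention for unclosed cycles, this is the Palmgren–Miner sum of $\psi$ over the rainflow half-cycles; see [17].

The insertion property holds in these examples because the cost is convex in the inserted value and is unchanged by repeating a neighbor.

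*Lemma 1:* Let $z_0=0$, and let $z_l$ lie between $z_{l-1}$ and $\phi_l$ for $l=1,\dots,m$. Then $J(z)\le J(\phi)$ for every wear functional.

*Proof:* In $(z_1,\dots,z_{l-1},\phi_l,\dots,\phi_m)$, insert $z_l$ before $\phi_l$ and then delete $\phi_l$. Do this for $l=1,\dots,m$ and apply (W2). $\square$

### 2.2 Problem Statement

Consider

$$M(q)\ddot q+H(q,\dot q)+d(t)=u,\qquad |u_i|\le\bar u_i, \tag{2}$$

where $q\in\mathbb R^n$ and $H$ collects the Coriolis, gravity and friction terms.

*Property 1:* $M$ is symmetric and $C^1$, with $0<\underline MI\le M(q)\le\overline MI$, and $H$ is locally Lipschitz.

*Assumption 1:* The signals $q_r,\dot q_r,\ddot q_r$ of the reference are bounded, and $(q,\dot q)(0)=(q_r,\dot q_r)(0)$.

An initial offset can be included by modifying the reference on a prescribed interval $[0,t_c]$, provided that the modified reference satisfies the next assumption.

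*Assumption 2:* The *load* $w=M(q_r)\ddot q_r+H(q_r,\dot q_r)+d$ is measurable, and $|w_i(t)|\le\bar u_i-\delta$ for some $\delta>0$ and all $i,t$.

Exact tracking requires $u=w$. Assumption 2 thus asks only that exact tracking be possible with some margin.

Let $e=q-q_r$ and $s=\dot e+\Gamma e$, with $\Gamma$ symmetric positive definite. We measure accuracy through the momentum error $p=M(q)s$. It is equivalent to the sliding variable used in [1], because

$$\underline M\|s\|/\sqrt n\le\|p\|_\infty\le\overline M\|s\|. \tag{3}$$

*Lemma 2:* There is a constant $L$, depending only on the plant, $\Gamma$ and the reference, with the following property. If a solution satisfies $\|p\|_\infty\le\rho\le1$ on $[0,T]$, then almost everywhere on this interval

$$\dot p=u-w+f,\qquad \|f\|_\infty\le L\rho,\qquad \|\dot M\|\le L. \tag{4}$$

*Proof:* Substitution in (2) gives

$$f=\dot Ms+M\Gamma\dot e+[M(q_r)-M(q)]\ddot q_r+H(q_r,\dot q_r)-H(q,\dot q).$$

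By (3), $\dot e=-\Gamma e+s$ and $e(0)=0$, the signals $s,e,\dot e$ are $O(\rho)$. Hence $(q,\dot q)$ stays in a fixed compact set, on which $M$ and $H$ are Lipschitz. $\square$

*Definition 2:* A locally integrable torque $v$ is *$r$-admissible* on $[0,T]$ if, applied to (2) with the same initial state and disturbance, it gives $\|p\|_\infty\le r$ there. It need not be causal, continuous or within the actuator limits.

The load $w$ is itself admissible. By Lemma 2, every $r$-admissible torque with $r\le1$ satisfies

$$\Big\|\int_t^{t'}(v-w)\Big\|_\infty\le2r+Lr(t'-t),\qquad 0\le t<t'\le T. \tag{5}$$

The objective is to keep $\|p\|_\infty\le\varepsilon$ while causing no more wear than $Kv$, for every $r$-admissible $v$. Torque differences of the order of a resolution $a$ are disregarded. Asymptotic statements refer to $\varepsilon\to0$ with

$$\Lambda=\log\frac1\varepsilon,\qquad a=\varepsilon^\gamma,\qquad r=\frac{\mu\varepsilon}{2\gamma\Lambda}, \tag{6}$$

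where $\gamma\in(0,1)$ and $\mu>0$ are fixed.

## 3 Main Result

This section first bounds what any deterministic controller can achieve, and then constructs a controller that attains the bound.

### 3.1 Feasibility Analysis

A *deterministic causal controller* is a map from loads to locally integrable torques such that $u|_{[0,t]}$ depends only on $w|_{[0,t]}$. It may know the plant and measure the load exactly.

**Theorem 3.1.** *Fix a plant and reference satisfying Property 1 and Assumption 1, constants $\bar w,C_0>0$, and $0<K<K^*(\mu)$. In the regime (6), the following holds for all sufficiently small $\varepsilon$. Suppose that a deterministic causal controller keeps $\|p\|_\infty\le\varepsilon$ for every load with $\|w(t)\|_\infty\le\bar w$. Then there are such a load, a torque $v$ that is $r$-admissible on $[0,\infty)$, and times $T_m\to\infty$ such that*

$$\mathrm{TV}_{T_m}(\tilde u)-K\,\mathrm{TV}_{T_m}(v_1)\to\infty$$

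*for every signal $\tilde u$ with $|\tilde u-u_1|\le C_0a$.*

*Proof:* Choose $\iota\in(0,\gamma/2)$ so small that

$$\mu'=\frac{\mu(\gamma-2\iota)}{\gamma(1+\iota)}\quad\text{satisfies}\quad K':=K^*\Big(\frac{\mu'}{1+\iota}\Big)>K.$$

Set $r'=r/(1+\iota)$, $A_0=\varepsilon^{\gamma-\iota}$ and $A_1=\varepsilon^\iota$. Then $2r'\log(A_1/A_0)=\mu'\varepsilon$. The function $g(\eta)=K^*(\mu'/\eta)$ is convex and decreasing. Put $B=g(\iota)/\bar w$. Below, $c$ and $C$ are positive constants independent of $\varepsilon$ and of the controller.

Only the first joint is loaded, and we omit its index. The load alternates between rests and ramps. A rest lasts one time unit, during which $w$ equals a constant level $z$. The first level is zero.

*Step 1: direction of a ramp.* At the end of a rest, put $\eta_\sigma=1+\iota+\sigma p/\varepsilon\in[\iota,2+\iota]$ for $\sigma=\pm1$. Choose $\sigma$ to maximize $g(\eta_\sigma)-\sigma Bz$. By convexity, the average of the two candidates is at least $g(1+\iota)=K'$. Hence

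$$g(\eta_\sigma)\ge K'+\sigma Bz. \tag{7}$$

Since $1\le g\le g(\iota)$, this rule gives $\sigma z<0$ whenever $|z|\ge\bar w/2$. Each ramp below moves the load by at most $A_1$, so $|w|\le\bar w/2+2A_1\le\bar w$ throughout.

*Step 2: a forced overshoot.* Define

$$\lambda=\frac{\mu'}{\eta_\sigma},\qquad \theta=\frac{\lambda-1+e^{-\lambda}}{\lambda},\qquad \ell=\frac{2r'}{\lambda\theta}.$$

Apply $w=z+\sigma A(t)$, where $\dot A=A^2/\ell$ and $A$ increases from $A_0$ to $A_1$. This takes less than $\ell/A_0\le1$ time units, and

$$\theta\int A\,dt=\theta\ell\log(A_1/A_0)=\eta_\sigma\varepsilon.$$

If $\sigma(u-z)\le(1-\theta)A-L\varepsilon$ held throughout the ramp, then by (4) $\sigma p$ would fall by at least $\eta_\sigma\varepsilon$ and end below $-\varepsilon$. So this inequality fails at some time $t^*$. Put $b=e^{-\lambda}A(t^*)$. Since $(1-\theta)e^\lambda=\kappa(\lambda)$,

$$\sigma(u(t^*)-z)\ge\kappa(\lambda)b-L\varepsilon,\qquad cA_0\le b\le A_1. \tag{8}$$

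Cut the ramp off after $t^*$ and begin a rest at level $z+\sigma b$. By causality, (8) is unaffected. Repeating this construction defines the load. Index the ramps by $k$, so that $z_k=z_{k-1}+\sigma_kb_k$, and let $T_m$ be the end of the rest after ramp $m$.

*Step 3: variation of the controller.* By (4), the mean of $u$ over a rest is within $(2+L)\varepsilon$ of its level. Sample $\tilde u$ at each $t_k^*$ and at one common offset in each rest, and average over that offset. Ramp $k$ contributes at least $\kappa(\lambda_k)b_k-Ca$ before $t_k^*$, and at least $(\kappa(\lambda_k)-1)b_k-Ca$ after it. Also,

$$\sum_{k\le m}\sigma_kz_{k-1}b_k=\tfrac12z_m^2-\tfrac12\sum_{k\le m}b_k^2\ge-\tfrac12A_1\sum_{k\le m}b_k.$$

Using (7) and $a=o(A_0)$, we obtain, uniformly in $m$,

$$\mathrm{TV}_{T_m}(\tilde u)\ge\sum_{k\le m}\big(K^*(\lambda_k)b_k-Ca\big)\ge(K'-o(1))\sum_{k\le m}b_k. \tag{9}$$

*Step 4: the comparison torque.* On a ramp, put $v^0=z+\sigma\min(A,b)$. The impulse that this omits is

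$$E=\int(A-b)_+\,dt\le\ell\int_b^{e^\lambda b}\frac{A-b}{A^2}\,dA=\ell\lambda\theta=2r'.$$

On the two half-rests adjacent to this ramp, put $v^0=w+\sigma E$. Set the other components of $v^0$ to zero. Then $P(t)=\int_0^t(v^0-w)$ satisfies $\|P\|_\infty\le r'$.

Apply $v=v^0-k_0(p-P)$ to the plant, with a constant $k_0>L(1+\iota)/\iota$. While $\|p\|_\infty\le r$, (4) gives $\|p-P\|_\infty\le Lr/k_0<r-r'$. Hence $v$ is $r$-admissible for all time. The derivative of its feedback term is at most $2k_0Lr$, and $T_m\le2m+1$. Therefore

$$\mathrm{TV}_{T_m}(v_1)\le\sum_{k\le m}(b_k+Cr)=(1+o(1))\sum_{k\le m}b_k.$$

Since $K'>K$ and $b_k\ge cA_0$, comparison with (9) proves the theorem. $\square$

*Remark 1:* Specializing the controller to one cost does not remove the loss. Let $J$ be a positively homogeneous wear functional, and suppose that its value $J(1)$ on the one-term sequence $(1)$ is positive. Decomposing a sequence into steps gives $J_T(v_1)\le J(1)\mathrm{TV}_T(v_1)$, while $J_T(\tilde u)\ge J(1)|\tilde u(t^*)|$. The first ramp therefore excludes every ratio below $\kappa(\mu)$ for this single cost.

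### 3.2 Control Design

The controller samples at $t_j=jh$. It receives $y_j$ with $\|y_j-p(t_j)\|_\infty\le\nu$, where the error is otherwise arbitrary. Forming $y_j$ is its only use of the inertia. Let $\bar u_*=\max_i\bar u_i$, and require

$$\Delta:=2r+2\nu+h\bar u_*<\frac\varepsilon{12},\qquad \varepsilon\le1,\qquad 2L\varepsilon\le a\le\delta. \tag{10}$$

Set

$$\lambda=\frac{\Delta\log(2\bar u_*/a)}{\varepsilon-12\Delta},\qquad \kappa=\kappa(\lambda),\qquad K=2\kappa-1. \tag{11}$$

Every joint runs the same law independently, so we omit the joint index. The commands are $c_j$, with $c_{-1}=0$. The applied torque interpolates them:

$$u(t_j+\theta h)=(1-\theta)c_{j-1}+\theta c_j,\qquad 0\le\theta\le1. \tag{12}$$

The controller records the apparent impulse of the load,

$$W_j=h\sum_{0\le l<j}c_l-y_j.$$

The samples are grouped into *strokes*. A stroke has a first sample $j_0$, a direction $\sigma=\pm1$ and an anchor $\zeta$. Initially $(j_0,\sigma,\zeta)=(0,1,0)$. At sample $j$, if $j>j_0$ and $\sigma y_j\ge\Delta$, a new stroke begins with data $(j,-\sigma,z_{j-1})$. In either case the controller then computes

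$$m_j=\max\Big\{a,\ \max_{j_0\le l<l'\le j}\Big[\frac{\sigma(W_{l'}-W_l)-\Delta}{t_{l'}-t_l}-\sigma\zeta\Big]\Big\}, \tag{13}$$

$$z_j=\zeta+\sigma(m_j-a),\qquad c_j=\operatorname{sat}(\zeta+\sigma\kappa m_j). \tag{14}$$

Here $m_{j_0}=a$, and $\operatorname{sat}$ clips to $[-\bar u,\bar u]$.

*Remark 2:* The signal $z$ moves only to levels that every admissible torque has demonstrably reached or passed during the stroke. The command exceeds this move by the factor $\kappa$, which repays the momentum lost while the evidence was collected. The next stroke is anchored at $z$ rather than at the last command, so overshoots do not compound.

### 3.3 Stability and Wear Analysis

**Theorem 3.2.** *Under Property 1, Assumptions 1–2 and (10), the law (11)–(14) produces a continuous torque within the actuator limits, and the following statements hold.*

*(a) The solution exists for all time, and $\|p(t)\|_\infty\le\varepsilon-\Delta$.*

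*(b) There is a signal $\tilde u$ with $\|u(t)-\tilde u(t)\|_\infty\le\kappa a$ such that*

$$J_T(\tilde u_i)\le J_T(Kv_i) \tag{15}$$

*for every joint $i$, every horizon $T$, every wear functional $J$, and every torque $v$ that is $r$-admissible on $[0,T]$.*

*(c) In the regime (6) with $\nu,h=o(r)$, condition (10) holds for small $\varepsilon$, and $K\to K^*(\mu)$.*

*Proof:* Continuity and the input bound follow from (12) and (14). Part (c) follows by substituting (6) in (10) and (11). Until (a) is established, we work on the maximal interval on which $\|p\|_\infty\le\varepsilon$. There $|w-f|\le\bar u$ and $|\dot p|\le2\bar u$ at each joint.

*Step 1: certificates.* By (12), $\int_0^{t_j}u=h\sum_{l<j}c_l-hc_{j-1}/2$. Hence (4) gives

$$W_j=\int_0^{t_j}(w-f)+\tfrac12hc_{j-1}+p(t_j)-y_j. \tag{16}$$

Together with (5) and $L(\varepsilon+r)\le a$, this yields, for every admissible $v$ and $l<l'$,

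$$\Big|W_{l'}-W_l-\int_{t_l}^{t_{l'}}v\Big|\le\Delta+a(t_{l'}-t_l). \tag{17}$$

If $m_j>a$, apply (17) to a maximizing window in (13). The mean of $\sigma v$ over that window is at least $\sigma z_j$. If $m_j=a$, then $z_j=\zeta$. In both cases,

$$z_j\ \text{lies between}\ \zeta\ \text{and}\ v(\tau)\ \text{for some}\ \tau\in[t_{j_0},t_j]. \tag{18}$$

Taking $v=w$ and using induction over the strokes gives $|z_j|,|\zeta|\le\bar u-\delta$.

*Step 2: accuracy.* Within a stroke, put $x_j=-\sigma y_j$. Consecutive measurements differ by at most $2\nu+2h\bar u\le2\Delta$, and $|y_0|<\Delta$. The switching rule therefore gives

$$x_j>-\Delta\ \text{throughout the stroke},\qquad x_{j_0}<3\Delta. \tag{19}$$

Call sample $j$ unsaturated if $\sigma\zeta+\kappa m_j\le\bar u$. Since $m_j$ is nondecreasing, these samples form an initial part of the stroke. For them, $\sigma c_j=\sigma\zeta+\kappa m_j$ and $m_j\le\kappa m_j\le2\bar u$.

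Fix an unsaturated sample $j$. For $\omega\in[0,1)$, round each $m_l$ up to the nearest point $\hat m_l$ of the grid $\{e^{\lambda(k+\omega)}:k\in\mathbb Z\}$. Split the indices $j_0<l\le j$ into maximal blocks on which $\hat m_l$ is constant. For a block $l_0<l\le l_1$, (13) gives

$$\sigma(W_{l_1}-W_{l_0})\le\Delta+(\sigma\zeta+m_{l_1})(t_{l_1}-t_{l_0})\le\Delta+h\sum_{l=l_0+1}^{l_1}(\sigma\zeta+\hat m_l).$$

Sum over the blocks and average over $\omega$. By (1), the mean of $\hat m_l$ is $\kappa m_l$. The number of blocks is at most one plus the number of grid points in $[a,m_j)$, and the mean number of these points is $\lambda^{-1}\log(m_j/a)$. Hence, by (11),

$$\sigma(W_j-W_{j_0})\le\Delta+(\varepsilon-12\Delta)+h\sum_{l=j_0+1}^{j}\sigma c_l.$$

On the other hand,

$$x_j-x_{j_0}=\sigma(W_j-W_{j_0})-h\sum_{l=j_0}^{j-1}\sigma c_l. \tag{20}$$

The two sums, including the factor $h$, differ by at most $2h\bar u\le2\Delta$. With (19), we obtain $x_j\le\varepsilon-6\Delta$.

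At the first saturated sample we therefore have $x\le\varepsilon-4\Delta$. By (19), this also holds if that sample is $j_0$. From then on $\sigma c_l=\bar u$ for the rest of the stroke. By (16) and $|w-f|\le\bar u$, the value of $x$ can exceed its value at that sample by at most $\Delta$.

Thus $|y_j|\le\varepsilon-3\Delta$ at every sample. Between samples, $|p|\le|y_j|+\nu+2h\bar u\le\varepsilon-\Delta$. The bound $\varepsilon$ is never reached and the state stays bounded, which proves (a).

*Step 3: wear.* Let $\zeta_j$ be the anchor in force at sample $j$, and define

$$\phi_j=\kappa z_j-(\kappa-1)\zeta_j,\qquad \tilde c_j=\operatorname{sat}(\phi_j). \tag{21}$$

Then $c_j=\operatorname{sat}(\phi_j+\sigma\kappa a)$. Let $\tilde u$ interpolate $\tilde c$ as in (12), so that $|u-\tilde u|\le\kappa a$. This signal does not depend on $J$, $T$ or $v$.

Consider the samples with $t_j\le T$. Let $Z_k$ be the last value of $z$ in stroke $k$, and put $Z_0=0$. The anchor of stroke $k$ is $Z_{k-1}$. By (18), there are times $\tau_1<\tau_2<\cdots\le T$ such that $Z_k$ lies between $Z_{k-1}$ and $v(\tau_k)$. Lemma 1 gives $J(KZ)\le J_T(Kv)$.

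Within stroke $k$, the sequence $z_j$ moves monotonically from $Z_{k-1}$ to $Z_k$, and $\zeta_j=Z_{k-1}$. Both sequences therefore arise from $Z$ by the operations in (W2). So $J(Kz)$ and $J(K\zeta)$ are at most $J_T(Kv)$. Since $\kappa+(\kappa-1)=K$, (W1) gives

$$J(\phi)\le\frac\kappa KJ(Kz)+\frac{\kappa-1}KJ(-K\zeta)\le J_T(Kv). \tag{22}$$

Next, $\tilde c_j$ lies between $\tilde c_{j-1}$ and $\phi_j$, so $J(\tilde c)\le J(\phi)$ by Lemma 1. Finally, every finite list of values of $\tilde u$ at increasing times in $[0,T]$ arises from $\tilde c$ by insertions and deletions. This proves (15). $\square$

The ripple removed in (15) can also be accounted for.

*Corollary 1:* In Theorem 3.2, put $V=\mathrm{TV}_T(v_i)$ and $\chi=a^2/\Delta$. The applied torque satisfies

$$\mathrm{TV}_T(u_i)\le KV+2\kappa\big(3a+4\kappa\chi T+\sqrt{3\kappa\chi TV}\big). \tag{23}$$

In the regime of part (c) with $\gamma>1/2$, this is at most $(K^*(\mu)+o(1))V+o(1)(1+T)$.

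*Proof:* Suppose that $N$ strokes have begun by time $T$. By (21) and (22), $\mathrm{TV}_T(u)\le KV+2\kappa aN$. We may assume $N>3$. Put $b_k=|Z_k-Z_{k-1}|$, so that $\sum b_k\le V$.

For $2\le k\le N-1$, let $D_k$ be the time from the start of stroke $k$ to the start of the next, and let $\bar v_k$ be the mean of $v$ over this time. Over it, $-\sigma_ky$ falls by at least $2\Delta$. Hence (17) and the identity (20) give

$$\sigma_k(\bar v_k-Z_{k-1})\le\kappa b_k+2\kappa a-\Delta/D_k.$$

Adding two consecutive inequalities yields

$$\Delta/D_k\le|\bar v_{k+1}-\bar v_k|+\kappa(b_k+b_{k+1})+4\kappa a.$$

Sum over the $N'=N-3$ indices $2\le k\le N-2$, and use $\sum1/D_k\ge N'^2/T$. This gives $\Delta N'^2/T\le3\kappa V+4\kappa aN'$. Solving for $N'$ proves (23). The last claim follows because $\chi\to0$ when $\gamma>1/2$. $\square$

*Remark 3:* Admissibility was used only through (5). The bounds therefore also hold whenever $w=v+\dot P$ with $\|P(t)\|_\infty\le r$. A vibration of small impulse adds nothing to them, however large its amplitude is within Assumption 2.

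### 3.4 Unknown Inertia

Work in the regime (6), with $h=\varepsilon\Lambda^{-2}$ and $\nu=\varepsilon\Lambda^{-3/2}$. The controller now receives $\hat s_j=s(t_j)+n_j$, where $\|n_j\|\le h$. It knows the reference, the actuator limits and $\delta$, but nothing about $M$ or $H$.

It keeps a list of pairs $(q^l,\hat M^l)$, initially empty. If $q_r(t_j)$ is within $\Lambda^{-2}$ of a stored point $q^l$, it runs (13)–(14) with $y_j=\hat M^l\hat s_j$. Otherwise it stores $q_r(t_j)$ as a new point, freezes $z$ and $\zeta$, and calibrates in two phases.

1. For $\lceil\Lambda^3\rceil$ samples it commands $c_{j,i}=-\bar u_i\operatorname{sign}y_{j,i}$, forming $y_j$ with the matrix last in use. The first calibration omits this phase.
2. For $N=\lceil\Lambda^6\rceil$ samples it commands $c_{j,i}=-(\bar u_i-\delta/4)\operatorname{sign}\hat s_{j,i}+\delta\xi_{j,i}/4$, where the $\xi_{j,i}$ are independent uniform signs.

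Summing over the second phase, it forms

$$\hat Q=\frac8{\delta Nh}\sum_j(\hat s_{j+1}-\hat s_j)\xi_j^\top. \tag{24}$$

It stores $\hat Q^{-1}$ with the new point, or $I$ if $\hat Q$ is singular. Each joint then starts a stroke with $\sigma=1$, anchored at its frozen value of $z$, which is initially zero. The interpolation (12) is used throughout, so the torque remains continuous and within its limits.

**Theorem 3.3.** *Assume Property 1 and Assumptions 1–2. There are $\varepsilon_0,C>0$, independent of the load and the noise, such that the following holds for $\varepsilon\le\varepsilon_0$. For every load and noise sequence fixed independently of the signs, with probability at least $1-\varepsilon$:*

- *$\|p(t)\|_\infty<\varepsilon$ for all $t\ge0$;*
- *one signal $\tilde u$ satisfies (15) for all $i,T,J,v$, and $\|u-\tilde u\|_\infty\le\kappa a$ on $[0,\infty)$ outside at most $C\Lambda^{2n+6}$ sampling intervals.*

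*Here $K\to K^*(\mu)$ as $\varepsilon\to0$.*

*Proof:* The stored points are $\Lambda^{-2}$-separated and lie in a bounded set, so there are $O(\Lambda^{2n})$ calibrations. Their times depend only on the reference. Each takes $O(\Lambda^6)$ samples, hence time $O(\varepsilon\Lambda^4)$.

Call the calibration at $q^l$ successful if $\|\hat Q-Q\|\le\Lambda^{-2}$, where $Q=M(q^l)^{-1}$. Suppose that all completed calibrations were successful and that $\|p\|_\infty\le\varepsilon$ so far. The matrix in use then differs from $M(q)$ by $O(\Lambda^{-2})$. Thus $\|y_j-p(t_j)\|_\infty=O(h)\le\nu$ during strokes and during the first phase.

*Accuracy.* Steps 1 and 2 of the preceding proof apply to any run of strokes that starts with $\|y\|_\infty<\Delta$. They give $\|p\|_\infty\le\varepsilon-\Delta$ until the next calibration.

In the first sampling interval of the first phase, $p$ changes by $O(h)=o(\Delta)$. After that, whenever $|p_i|$ exceeds a suitable multiple of $h$, both commands in (12) equal $-\bar u_i\operatorname{sign}p_i$. Then $|p_i|$ decreases at rate at least $\delta/2$. The phase lasts at least $\varepsilon\Lambda$, so it keeps $\|p\|_\infty<\varepsilon$ and ends with $p=O(h)$.

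After the first sampling interval of the second phase, we similarly have $s_iu_i\le-(\bar u_i-\delta/2)|s_i|$ whenever $|s_i|$ exceeds a suitable multiple of $h$. Hence

$$\frac d{dt}\tfrac12s^\top Ms=s^\top(u-w+f)-\tfrac12s^\top\dot Ms\le-\tfrac\delta4\|s\|+O(h).$$

Thus $s=O(h)$ throughout this phase, for every choice of signs. If the calibration succeeds, the next run of strokes starts with $\|y\|_\infty<\Delta$, as required.

*Probability of success.* During the second phase, $\dot s=Q(u-w)+O(\varepsilon\Lambda^4)$. By (12),

$$\frac{\hat s_{j+1}-\hat s_j}h=\frac\delta8Q\xi_j+\beta_j+O(\varepsilon\Lambda^4),$$

where

$$\beta_j=Q\Big[\frac{c_{j-1}+c_j-\delta\xi_j/4}2-\frac1h\int_{t_j}^{t_{j+1}}w\Big]+\frac{n_{j+1}-n_j}h.$$

The vector $\beta_j$ is bounded and is determined by the signs drawn before sample $j$. Therefore

$$\hat Q-Q=\frac1N\sum_j\Big[Q(\xi_j\xi_j^\top-I)+\frac8\delta\beta_j\xi_j^\top\Big]+O(\varepsilon\Lambda^4),$$

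and the summands are bounded martingale differences. Azuma's inequality [18] states that the mean of $N$ martingale differences bounded by $b$ exceeds $x$ in modulus with probability at most $2e^{-Nx^2/(2b^2)}$. Applied to each entry, it bounds the conditional probability of failure by $2n^2e^{-c\Lambda^2}$ for some $c>0$. The probability that any calibration fails is thus $O(\Lambda^{2n}e^{-c\Lambda^2})\le\varepsilon$.

*Wear.* If all calibrations succeed, (18) holds in every stroke. Freezing $z$ and $\zeta$ only repeats entries, so Step 3 applies to the signal defined by (21). The bound on $u-\tilde u$ can fail only during a calibration or in the sampling interval after it. $\square$

## 4 Results and Discussion

The results in this section are analytical. No simulations or experiments were performed.

### 4.1 Size of the Factor

**Table 2.** The asymptotically optimal factor.

| $\mu$ | 0.1 | 0.25 | 0.5 | 1 | 2 |
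|---|---|---|---|---|---|
| $K^*(\mu)$ | 1.103 | 1.272 | 1.595 | 2.437 | 5.389 |

We have $K^*(\mu)=1+\mu+O(\mu^2)$ for small $\mu$, and $K^*(\mu)\to\infty$ as $\mu\to\infty$. For $a=\varepsilon^\gamma$ and deterministic controllers with exact measurements, a factor tending to one is therefore achievable exactly when $r=o(\varepsilon/\log(1/\varepsilon))$. A bounded factor is achievable exactly when $r=O(\varepsilon/\log(1/\varepsilon))$. By (3), both thresholds also hold when accuracy is measured by $\|s\|$. The exact constant refers to $\|p\|_\infty$.

Parts (a) and (b) of Theorem 3.2 are not asymptotic. For example, if (10) holds with $\Delta=\varepsilon/50$ and $a=\bar u_*/500$, then $K<1.2$.

### 4.2 Quantitative Comparisons

Take the plant $\ddot q+\dot q+d=u$ with $q_r=0$ and $\Gamma=1$, so that $\dot s=u-w$. The scalar fixed-gain form of the generalized STA [1,3] is

$$u=-k_1|s|^\alpha\operatorname{sign}s-k_2\int_0^t|s|^{2\alpha-1}\operatorname{sign}s\,d\tau,\qquad \tfrac12<\alpha<1,\quad k_1,k_2>0.$$

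Fix $0<b<\bar u-\delta$, prescribe $s=(b/\omega)\sin\omega t$, and define the load by $w=u-\dot s$. The torque $u$ is periodic and tends to zero uniformly as $\omega\to\infty$. For large $\omega$, Assumption 2 holds, and the constant torque equal to the mean of $u$ is $r$-admissible for all time. Yet the variation of the STA torque per unit time grows like $\omega^{1-\alpha}$, for every choice of the gains and the exponent. For the same loads, (23) bounds the long-run variation rate of the proposed law by $8\kappa^2a^2/\Delta$, independently of $\omega$.

## 5 Conclusion

For EL systems with a strictly feasible load, one causal saturated controller competes with every clairvoyant torque of logarithmically better accuracy. It does so at every joint and for all wear functionals at once, up to a small ripple. Its limiting factor $2(e^\mu-1)/\mu-1$ is optimal among deterministic controllers, and randomized calibration retains this factor when the inertia is unknown.

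The results do not cover actuator dynamics, impulsive loads, or rate-dependent costs such as heating. We have not determined whether a deterministic controller can attain (15) without knowing the inertia.
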